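\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\pom}{P_M^{\mathbf o}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{An almost sure invariance principle for the empirical Palm mark distribution of $\beta$-mixing marked point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A stationary marked point process in $\R^d$ is observed in increasing convex windows $W_k$ whose inradii tend to infinity at an arbitrary speed. We couple its centred counts with one Gaussian process so that the error is almost surely $o((|W_k|\log\log|W_k|)^{1/2})$, uniformly over Vapnik--Chervonenkis classes of mark sets and of convex subwindows. The only assumption on the process is an integral condition linking one $\beta$-mixing rate to the tail of the number of points in a unit cube. It is weaker than the hypothesis of the central limit theorem of Heinrich, L\"uck and Schmidt, which the coupling also yields. The condition is sharp: whenever the integral diverges, there is a process with the given bounds for which the central limit theorem fails. As an application we find the exact almost sure size of the Kolmogorov--Smirnov distance between the empirical and the true Palm mark distribution.

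\medskip\noindent{\it MSC 2020}: Primary 60F15, 60G55; Secondary 60F17, 62G30
\end{abstract}

\section{Introduction}

Inference about the typical mark of a marked point process (MPP) rests on limit theorems for the empirical Palm mark distribution in large windows. For geostatistical marking a functional central limit theorem (CLT) is due to Pawlas \cite{Paw}. Heinrich, L\"uck and Schmidt \cite[Theorem 3.1]{HLS} allowed general dependence between marks and locations. They proved joint asymptotic normality for finitely many mark sets along any convex averaging sequence, assuming a moment of order $2+\delta$ and decay conditions on two $\beta$-mixing rates. We strengthen their theorem to a pathwise Gaussian approximation. It holds simultaneously for all windows of the sequence and for infinite classes of subwindows and mark sets. At the same time we remove the condition on the second mixing rate and replace the remaining assumptions by a sharp one.

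Our assumption is a spatial form of the quantile condition of Doukhan, Massart and Rio \cite{DMR}. Under that condition Rio \cite{Rio} proved Strassen's almost sure invariance principle for real-valued strongly mixing sequences. Its error $o((n\log\log n)^{1/2})$ cannot be improved even for independent summands with two moments \cite{Maj}. For empirical processes of independent observations the corresponding result is due to Dudley and Philipp \cite{DP}. For lattice fields Dedecker \cite{Ded}, improving on Bolthausen \cite{Bol}, proved the CLT under a quantile condition with a smaller mixing coefficient than ours. Thus our contribution is the almost sure approximation rather than the weaker hypothesis for the CLT alone. Strong approximations of mixing fields go back to Berkes and Morrow \cite{BM}, who obtained a smaller error for real-valued sums over rectangles under more than two moments and a polynomial mixing rate; see also \cite{BS} and the recent preprint \cite{BK} on dependent fields. For stabilizing functionals of Poisson processes Krebs \cite{Kre} proved a law of the iterated logarithm (LIL), and a strong invariance principle for windows growing in one direction. Qualitative and quantitative CLTs for dependently marked processes are given in \cite{BYY,CXY}. To our knowledge, for $d\ge2$ neither the almost sure invariance principle nor the LIL was known under the quantile condition, even for one mark set and cubic windows.

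The usual approximation by large independent blocks is not available here, because our condition separates a cube from its surroundings only across a gap as wide as the cube. Instead we add a small correlated Gaussian noise to a sparse family of counts. We show that the tail of the resulting sequence is close in total variation to a sequence of independent Gaussian vectors, and then use Goldstein's maximal coupling \cite{Gol}. Several ingredients are borrowed. The local expansion is of the type used in \cite{Bol,Ded}, the truncation by quantiles follows \cite{DMR,Rio}, and the use of truncated variances to get summable errors goes back to Heyde \cite{Hey}. The variance bound is that of Delyon and Viennet \cite{Vie}. The remaining oscillations are controlled by chaining and by the ghost sample argument of Vapnik and Chervonenkis.

Section 2 fixes notation and collects tools. The results are stated in Section 3 and proved in Section 4. Section 5 contains examples.

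\section{Stationary marked point processes}

\subsection{Palm mark distribution}

Let $X_M=\sum_n\delta_{(X_n,M_n)}$ be a simple stationary MPP in $\R^d$ with Polish mark space $\M$ and intensity $\lambda\in(0,\infty)$, and let $X(\cdot)=X_M(\cdot\times\M)$. We write $|A|$ for the volume of a set and $|z|$ for the maximum norm of a point. Put $K_r=[-r,r]^d$. The cubes $E_z=z+[-\frac12,\frac12)^d$, $z\in\Z^d$, are called \emph{cells}.

The Palm mark distribution $\pom$ is defined by $\E X_M(A\times C)=\lambda|A|\pom(C)$. A \emph{convex averaging sequence} (CAS) is an increasing sequence of compact convex sets $W_k$ with inradii $\varrho(W_k)\to\infty$. Set $S=X_M-\E X_M$ and
\[
\widehat P_k(C)=\frac{X_M(W_k\times C)}{X(W_k)},\qquad
Y_k(C)=\frac{S(W_k\times C)-\pom(C)S(W_k\times\M)}{\sqrt{|W_k|}} .
\]
Then $Y_k(C)=|W_k|^{-1/2}X(W_k)\bigl(\widehat P_k(C)-\pom(C)\bigr)$.

\subsection{$\beta$-mixing coefficient and covariance inequality}

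For $\sigma$-algebras $\mathcal G,\mathcal G'$ let $\pi$ be the total variation measure, on $\mathcal G\otimes\mathcal G'$, of the difference between their joint law and the product of their laws. The coefficient $\beta(\mathcal G,\mathcal G')$ is half the mass of $\pi$. Let $\mathcal A(A)$ be generated by the restriction of $X_M$ to $A\times\M$. A \emph{mixing rate} is a non-increasing function $\beta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$, such that
\[
\beta\bigl(\mathcal A(K_r),\mathcal A(K_{2r}^c)\bigr)\le\beta(r)\qquad\text{for all }r .
\]
The quantile function of a variable $N\ge0$ is $v\mapsto\inf\{t\ge0:\Pp(N>t)\le v\}$. Let $Q$ be that of $X(E_0)$.

\medskip\noindent{\bf Condition $\beta(Q)$:} There is a mixing rate with
\begin{equation}\label{cond}
\int_0^\infty r^{d-1}\int_0^{\beta(r)}Q(v)^2\,dv\,dr<\infty .
\end{equation}

Condition $\beta(\delta)$ of \cite{HLS} requires
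\[
\E X(E_0)^{2+\delta}<\infty,\qquad \int_1^\infty r^{d-1}\beta^*(r)^{\delta/(2+\delta)}dr<\infty,\qquad r^{2d-1}\beta^{**}(r)\to0 .
\]
There $\beta(\mathcal A(K_a),\mathcal A(K_{a+r}^c))$ is bounded by $\beta^*(r)$ for $\frac12\le a\le r$ and by $a^{d-1}\beta^{**}(r)$ for $a\ge r$. Take $\beta(r)=\min\{1,\beta^*(r)\}$ for $r>1$. Since $\int_0^aQ^2\le\|X(E_0)\|_{2+\delta}^2\,a^{\delta/(2+\delta)}$, the first two requirements already imply (\ref{cond}).

For random vectors write $\cov(\xi,\eta)=\E\langle\xi,\eta\rangle-\langle\E\xi,\E\eta\rangle$, and let $\Cov(\xi,\eta)$ be the matrix of covariances. From now on $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the coordinate norms of a vector. Matrices are treated as vectors of their entries.

\begin{Lemma}\label{cov}
Let $\beta(\mathcal G,\mathcal G')\le a\le1$, and let $Z_1,\dots,Z_j\ge0$ have quantile functions at most $q$, where $\int_0^1q^j<\infty$. Suppose that $\xi,Z_1,\dots,Z_i$ are $\mathcal G$-measurable, that $\eta,Z_{i+1},\dots,Z_j$ are $\mathcal G'$-measurable, and that $\|\xi\|_1\le Z_1\cdots Z_i$ and $\|\eta\|_\infty\le Z_{i+1}\cdots Z_j$. Then $|\cov(\xi,\eta)|\le2\int_0^aq^j$. If $\|\eta\|_\infty$ is bounded by a sum of $t$ such products, the bound is multiplied by $t$.
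\end{Lemma}

\begin{proof}
The marginals of $\pi$ have $\Pp$-densities $2g$ and $2g'$, where $g,g'$ take values in $[0,1]$ and have mean $\beta(\mathcal G,\mathcal G')$. Moreover
\begin{equation}\label{pi}
|\cov(\xi,\eta)|\le\int|\langle\xi(\omega),\eta(\omega')\rangle|\,\pi(d\omega,d\omega').
\end{equation}
Now use $Z_1\cdots Z_j\le j^{-1}\sum_lZ_l^j$ and the rearrangement inequality $\E gZ_l^j\le\int_0^aq^j$, and likewise for $g'$.
\end{proof}

\subsection{Vapnik--Chervonenkis classes and couplings}

We use the following facts on Vapnik--Chervonenkis (VC) classes, see \cite{Dud}. A chain of sets has VC dimension at most one. Boolean operations, products, preimages and the union of two classes preserve the VC property, with bounds depending only on the dimensions involved. A class of dimension at most $p$, $p\ge1$, has at most $(N+1)^p$ traces on $N$ points. For a probability measure $\nu$ and $0<\delta<1$ it has a $\delta$-net for the distance $\nu(F\triangle F')$ with at most $\mathrm{const}(p)\,\delta^{-2p}$ members. Dudley's entropy bound, Borell's Gaussian concentration inequality and L\'evy's inequality are used as in \cite{LT}. We also need three further results.

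\emph{Bennett's inequality.} If $\xi_i$ are independent and centred, $|\xi_i|\le a$ and $\sum\Var\xi_i\le v$, then $\Pp(|\sum\xi_i|\ge ay)\le2\bigl(ev/(a^2y)\bigr)^y$ for $y>0$.

\emph{Berbee's lemma} \cite{Ber,Vie}. Given random elements $\xi_1,\dots,\xi_n$ of Polish spaces, there are independent $\xi_i^*$, distributed as $\xi_i$, with $\Pp(\xi_i^*\ne\xi_i)\le\beta(\sigma(\xi_i),\sigma(\xi_j:j\ne i))$.

\emph{Goldstein's theorem} \cite{Gol}. Let $(Z_m)$ and $(Z_m')$ be random sequences in a Polish space. If the total variation distance between the laws of $(Z_j)_{j\ge m}$ and $(Z'_j)_{j\ge m}$ tends to zero, the sequences can be coupled so that almost surely $Z_m=Z_m'$ for all large $m$.

Couplings are realized on an extension of the probability space by the transfer theorem \cite[Theorem 6.10]{Kal}.

\section{Results}

\subsection{Almost sure invariance principle}

For bounded measurable $f,f'$ on $\M$ put
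\[
\sigma(f,f')=\sum_{z\in\Z^d}\Cov\Bigl(\sum_{X_n\in E_0}f(M_n),\sum_{X_n\in E_z}f'(M_n)\Bigr),
\]
and write $\sigma(C,C')=\sigma(\one_C,\one_{C'})$. Under Condition $\beta(Q)$ the series converges absolutely and $\sigma$ is positive semidefinite, see Step 1 below. It may be degenerate. Let $G$ be the centred Gaussian process on Borel product sets with bounded first factor such that
\[
\E\,G(A\times C)\,G(A'\times C')=|A\cap A'|\,\sigma(C,C').
\]

\begin{Th}\label{main}
Let $X_M$ satisfy Condition $\beta(Q)$ and let $\{W_k\}$ be a CAS. Let $\mathcal C$ be a countable VC class of Borel subsets of $\M$, and let $\mathcal K$ be a countable VC class of convex Borel subsets of $\R^d$. Put $\mathcal W_k=\{W_j\cap B:j\le k,\ B\in\mathcal K\}$. Then $G$ can be defined on an extension of the probability space so that
\begin{equation}\label{as}
\sup_{A\in\mathcal W_k}\,\sup_{C\in\mathcal C}\,|S(A\times C)-G(A\times C)|
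=o\Bigl(\sqrt{|W_k|\log\log|W_k|}\Bigr)\quad\text{a.s.}
\end{equation}
and, for every $\varepsilon>0$,
\begin{equation}\label{ip}
\sup_{A\in\mathcal W_k}\,\sup_{C\in\mathcal C}\,\Pp\Bigl(|S(A\times C)-G(A\times C)|>\varepsilon\sqrt{|W_k|}\Bigr)\longrightarrow0 .
\end{equation}
\end{Th}

\noindent{\bf Remark:} Countability serves only to avoid measurability questions. The proof uses invariance only under shifts from $\Z^d$. It therefore also covers $X_M=\sum_z\delta_{(z,M_z)}$ for a stationary lattice field $(M_z)$. It relies on absolute regularity, and we make no claim for $\alpha$-mixing processes.

\subsection{Central limit theorem and law of the iterated logarithm}

Put $f_C=\one_C-\pom(C)$. Part (i) of the next result contains Theorem 3.1 of \cite{HLS}.

\begin{Cor}\label{lil}
Let $X_M$ satisfy Condition $\beta(Q)$ and let $\{W_k\}$ be a CAS.

{\rm(i)} For any Borel mark sets $C_1,\dots,C_\ell$, the vector $(Y_k(C_i))_{i\le\ell}$ converges in distribution to a centred normal vector with covariances $\sigma(f_{C_i},f_{C_j})=\lim_k\E Y_k(C_i)Y_k(C_j)$.

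{\rm(ii)} Let $\mathcal C$ be a countable VC class of Borel mark sets and $\sigma_*^2=\sup_{C\in\mathcal C}\sigma(f_C,f_C)$. Then almost surely
\[
\limsup_{k\to\infty}\sqrt{\frac{|W_k|}{2\log\log|W_k|}}\ \sup_{C\in\mathcal C}\bigl|\widehat P_k(C)-\pom(C)\bigr|\le\frac{\sigma_*}{\lambda}<\infty .
\]
The upper limit equals $\sigma_*/\lambda$ almost surely if $|W_{k+1}|/|W_k|=O(1)$.
\end{Cor}

\subsection{Sharpness of the mixing condition}

\begin{Th}\label{sharp}
Let $a:[0,\infty)\to[0,1]$ be non-increasing, with $a=1$ on $[0,7]$ and $a(r)\to0$ as $r\to\infty$. Let $q:(0,1)\to[1,\infty)$ be non-increasing and integrable. Suppose that
\[
\int_0^\infty r^{d-1}\int_0^{a(r)}q(v)^2\,dv\,dr=\infty .
\]
Then there is a simple stationary MPP with marks $\pm1$, intensity in $(0,\infty)$, mixing rate $a$ and $Q\le q$, such that $(Y_k(\{1\}))_k$ is not tight for any CAS.
\end{Th}

\noindent{\bf Remark:} The VC property of $\mathcal C$ cannot be dropped either. For an independently marked Poisson process, (\ref{as}) forces the isonormal process of $L^2(\pom)$ to be bounded on $\mathcal C$. By a theorem of Durst and Dudley, see \cite{Dud}, this holds for all mark distributions only if $\mathcal C$ is a VC class.

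\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

The proof has five steps. The sign $\lesssim$ hides factors that depend only on $d$, the law of $X_M$, its mixing rate, the CAS and the VC dimensions. The index $m$ is always large, and $x_m=(2^m\log m)^{1/2}$.

\medskip\noindent{\bf Step 1. Quantiles, variances and boundary effects}

Put $N_z=X(E_z)+\lambda+1$, so that $|S(E_z\times C)|\le N_z$. In this subsection $Q$ denotes the quantile function of $N_0$. This adds a constant to the original function. As the latter is at least $1$ near $0$, (\ref{cond}) is preserved.

For integers $s\ge0$ let $\beta_s=\beta(s/4)$. Then
\begin{equation}\label{cells}
\beta\Bigl(\mathcal A\Bigl(\bigcup_{|y-z|\le s/4}E_y\Bigr),\ \mathcal A\Bigl(\bigcup_{|x-z|\ge s}E_x\Bigr)\Bigr)\le\beta_s .
\end{equation}
This is trivial for $s\le4$. Otherwise the two unions lie in $z+K_t$ and $z+K_{2t}^c$ with $t=s/4+1/2$. Below, Lemma \ref{cov} is always combined with (\ref{cells}). In particular, functions of the cells $z$ and $y$ that are bounded in modulus by $N_z$ and $N_y$ have covariance at most $\kappa(y-z)$ in modulus, where
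\[
\kappa(x)=2\int_0^{\beta_{|x|}}Q^2,\qquad \sum_{x\in\Z^d}\kappa(x)<\infty .
\]
So the series defining $\sigma$ converges absolutely, and $\sigma(f,f)$ is the limit of the variance per unit volume over large cubes.

For $v\in[0,1)$ define $r(v)=\inf\{s:\beta_s\le v\}$ and $R(v)=r(v)^dQ(v)$. These functions are non-increasing, right-continuous and finite on $(0,1)$. We have $v<\beta_s$ exactly when $s<r(v)$, and (\ref{cond}) gives $\int_0^1RQ<\infty$. For $b\ge R(1/2)$ let $u(b)=\inf\{v:R(v)\le b\}$. Then
\[
R(u(b))\le b,\qquad R>b\ \text{ on }[0,u(b)),\qquad u(b)\to0\ \text{ as }b\to\infty .
\]
We shall often use $\E N_z^j\one\{N_z>Q(u)\}\le\int_0^uQ^j$.

Next we bound variances by a measure. For $y\ne z$ let $g_{zy}$ be the function $g$ from the proof of Lemma \ref{cov} for the pair $\mathcal A(E_z),\mathcal A(E_y)$, and put $g_{zz}=1$. By (\ref{pi}), square integrable functions $\xi_z,\xi_y$ of these cells satisfy $|\Cov(\xi_z,\xi_y)|\le\E g_{zy}\xi_z^2+\E g_{yz}\xi_y^2$. Define
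\[
\nu_0(F)=2\sum_{z,y}\E\bigl[g_{zy}N_zX_M(F\cap(E_z\times\M))\bigr],\qquad
\nu=\nu_0+\mathrm{Leb}\otimes\nu_0(E_0\times\cdot).
\]
The measure $\nu$ on $\R^d\times\M$ is $\Z^d$-periodic and dominates $\E X_M$. Also $\nu(E_0\times\M)\le2\sum_x\kappa(x)$. The Cauchy--Schwarz inequality within each cell gives
\begin{equation}\label{var}
\Var\int f\,dX_M\le\int f^2\,d\nu_0
\end{equation}
for bounded $f$ with spatially bounded support. The same bound holds if all points are removed from the cells in which $N_z$ exceeds a given level. Taking large cubes in (\ref{var}) gives $\sigma(f,f)\le\int f^2\,d\nu_0(E_0\times\cdot)$. Hence, for product sets $F,F'$,
\begin{equation}\label{var2}
\Var\bigl(S(F)-S(F')\bigr)\le\nu(F\triangle F'),\qquad \Var\bigl(G(F)-G(F')\bigr)\le\nu(F\triangle F').
\end{equation}

Finally, let $W^{(m)}=W_k$ and $\mathcal W^{(m)}=\mathcal W_k$, where $k$ is the last index with $|W_k|\le2^m$. For $A\subset\R^d$ let $[A]=\bigcup_{z\in A\cap\Z^d}E_z$. This is the preimage of $A$ under rounding to the lattice. We claim that
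\begin{equation}\label{omega}
\omega_m:=2^{-m}\sup_A\Bigl(\#\{z:E_z\text{ meets }A\triangle[A]\}+\sum_{z\in A,\ y\notin A}\kappa(y-z)\Bigr)\longrightarrow0,
\end{equation}
where $A$ runs through the convex subsets of $W=W^{(m)}$ and $z,y\in\Z^d$. Let $B_t$ be the centred ball of radius $t$. As in \cite[Section 4.1]{HLS}, Steiner's formula and the monotonicity of intrinsic volumes give
\[
|\partial A\oplus B_t|\le2\bigl(|A\oplus B_t|-|A|\bigr)\le2\bigl(|W\oplus B_t|-|W|\bigr)\le2\bigl((1+t/\varrho(W))^d-1\bigr)2^m .
\]
So only $o(2^m)$ lattice points lie within any fixed distance of $\partial A$, uniformly in $A$, while $\#(A\cap\Z^d)\lesssim2^m$. Dominated convergence in $y-z$ proves (\ref{omega}).

\medskip\noindent{\bf Step 2. Almost sure bound for small increments}

\begin{Lemma}\label{osc}
Let $\mathcal F_m$ be countable classes of Borel product sets $A\times C$, of VC dimension at most $p$, whose first factors together meet $\lesssim2^m$ cells. Let $\eta_m\to0$. Then almost surely
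\[
\sup\bigl\{|S(F)-S(F')|:F,F'\in\mathcal F_m,\ \nu(F\triangle F')\le\eta_m2^m\bigr\}=o(x_m),
\]
and the same holds for $G$.
\end{Lemma}

\begin{proof}
Write $n=2^m$ and fix $\varepsilon\in(0,1)$. For $G$, the supremum has mean $\lesssim\sqrt n$ by (\ref{var2}) and Dudley's bound. By Borell's inequality it exceeds its mean by $\varepsilon x_m$ with probability at most $m^{-\varepsilon^2/(2\eta_m)}$. These probabilities are summable, which settles the case of $G$.

\emph{Reduction to independent summands.} Put $b=b_m=\varepsilon(n/\log m)^{1/2}$, $u=u(b)$ and $r=r(u)$. Restrict $X_M$ and $S$ to the cells met by the class. Delete all points in cells with $N_z>Q(u)$. Divide $\Z^d$ into cubic tiles of side $r$, and colour the tiles by their position modulo $5$, using $5^d$ colours. Each tile now carries at most $r^dQ(u)\le b$ points.

Tiles of one colour are more than $4r$ apart. By (\ref{cells}) and Berbee's lemma, their configurations can be replaced by independent ones with the same laws, each being changed with probability at most $u$. Let $X^*$ be the union of the new configurations of one colour, and let $S^*=X^*-\E X^*$. Since $uQ(u)\le\int_0^uQ$, the difference between $S$ and the sum of the $5^d$ measures $S^*$ has expected total variation $\lesssim n\int_0^uQ$. As $b_m$ grows geometrically,
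\[
\sum_m\frac{2^m}{x_m}\int_0^{u(b_m)}Q=\frac1\varepsilon\int_0^1Q\sum_mb_m\one\{b_m<R\}\lesssim\frac1\varepsilon\int_0^1RQ<\infty .
\]
So this total variation is almost surely $o(x_m)$. It remains to treat one $S^*$.

\emph{Chaining.} Let $\delta_l=\exp(-2^l)$. Choose $l_0=l_0(\varepsilon)\ge1$ such that $2^l\delta_l\le\varepsilon^2\exp(-2^{l-1})$ for $l\ge l_0$. Put $l_1=\lceil\log_2(3m)\rceil$, so that $\delta_{l_1}\le n^{-3}$. For large $m$ we have $l_1>l_0$ and $\eta_m\le\delta_{l_0}$.

Let $F_l$ be a nearest element to $F$ in a minimal $\delta_ln$-net of $\mathcal F_m$ for $\nu$. The links of level $l$ are the pairs $(F_l,F_{l+1})$. At level $l_0$ we also include the pairs $(F_{l_0},F'_{l_0})$ with $\nu(F\triangle F')\le\eta_mn$. Links of level $l$ have $\nu$-distance at most $3\delta_ln$. Their number is at most $\exp(\gamma2^l)$, with $\gamma\ge1$ independent of $m$ and $\varepsilon$.

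Put $y_l=4\gamma+8\cdot2^{-l}\log m$. By (\ref{var}) and Bennett's inequality with $a=2b$, the increment of $S^*$ over a link of level $l$ exceeds $2by_l$ in modulus with probability at most
\[
2\Bigl(\frac{3\delta_l\log m}{\varepsilon^2y_l}\Bigr)^{y_l}\le2\exp(-2^{l-1}y_l)=2\exp(-2\gamma2^l)\,m^{-4}.
\]
The sum over all links and levels is $\lesssim m^{-4}$. Outside an event of this probability, all pairs $F,F'$ in the lemma satisfy
\[
|S^*(F_{l_1})-S^*(F'_{l_1})|\lesssim b\sum_{l=l_0}^{l_1}y_l\lesssim b\log m=\varepsilon x_m .
\]

\emph{End of the chain.} Each set $D=F\triangle F_{l_1}$ has $\E X^*(D)\le\nu(D)\le n^{-2}$. Let $\mathcal E$ be the event that some such $D$ contains points of $X^*$ from at least $s=6p+1$ tiles. Add $n-1$ independent copies of the configuration of each tile. On $\mathcal E$ take the first such $D$ in a fixed enumeration. With conditional probability at least $1-1/n\ge1/2$ it contains no added point.

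The pooled configuration has $\lesssim n^3$ points, so the sets $D$ have $\lesssim n^{6p}$ traces on it. Permute the $n$ copies uniformly at random, independently in each tile. This preserves the joint law. A fixed trace involving at least $s$ tiles then lies entirely in the first copies with probability at most $n^{-s}$. Therefore $\Pp(\mathcal E)\lesssim n^{6p-s}=2^{-m}$. Outside $\mathcal E$ we have $|S^*(F)-S^*(F_{l_1})|\le sb+1$ for all $F$.

By the Borel--Cantelli lemma, the upper limit of the supremum in the lemma divided by $x_m$ is almost surely $\lesssim\varepsilon$. Let $\varepsilon\downarrow0$.
\end{proof}

\noindent{\bf Step 3. Approximate Gaussian integration by parts}

Define $\psi(c)=c\int_0^1Q\min\{1,cR\}^2$. Then $\psi(tc)\le t^3\psi(c)$ for $t\ge1$, and $c\int_0^{u(1/c)}Q\le\psi(c)$. Moreover
\begin{equation}\label{psi}
\sum_m2^m\psi(2^{-m/2})=\int_0^1Q\sum_m\min\{2^{m/2},2^{-m/2}R^2\}\lesssim\int_0^1RQ<\infty .
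\end{equation}

\begin{Lemma}\label{stein}
Let $0<c\le1/R(1/2)$, $u=u(1/c)$, $r=r(u)$ and $\bar N_y=\min\{cN_y,r^{-d}\}$. Let $V_y$, $y\in\Z^d$, be $\mathcal A(E_y)$-measurable vectors in a Euclidean space, finitely many of them non-zero, with $\|V_y\|_1\le\bar N_y$. Put $T=\sum_yV_y$. Let $V$ be $\mathcal A(E_z)$-measurable with $\|V\|_1\le\bar N_z$. If $\Phi$ is smooth and its partial derivatives of orders $1,2,3$ are bounded by $1$, then
\[
\Bigl|\E\langle V,\nabla\Phi(T)\rangle-\sum_{|y-z|<r}\bigl\langle\Cov(V,V_y),\E\nabla^2\Phi(T)\bigr\rangle\Bigr|\lesssim\psi(c)+\|\E V\|_1 ,
\]
uniformly in the dimension of the space.
\end{Lemma}

\begin{proof}
Take $z=0$. The quantile function of $\bar N_y$ is $q=\min\{cQ,r^{-d}\}$. Put $a_s=\int_0^{\beta_s}q^3$. Then $\int_0^uq\le\psi(c)$ and
\begin{equation}\label{third}
\sum_{s<4r}(s+1)^{2d-1}a_s\lesssim\int_0^1\min\{r(v),r\}^{2d}q(v)^3\,dv\le\psi(c).
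\end{equation}
Indeed, the last integrand is at most $cQ$ for $v<u$, where $cR>1$, and at most $c^3R^2Q$ for $v\ge u$, where $cR\le1$.

Let $T_s=\sum_{|x|\ge s}V_x$ and $H_s=\nabla^2\Phi(T_s)$. At a cost of $\|\E V\|_1$ we replace $\E\langle V,\nabla\Phi(T)\rangle$ by $\cov(V,\nabla\Phi(T))$. Expanding $\nabla\Phi(T_s)-\nabla\Phi(T_{s+1})$ for each $s<r$ gives
\[
\nabla\Phi(T)=\nabla\Phi(T_r)+\sum_{|y|<r}H_{4|y|+1}V_y+\sum_{s<r}\rho_s,\qquad
\|\rho_s\|_\infty\le\sum_{|y|=s}\ \sum_{s\le|x|\le4s}\bar N_y\bar N_x ,
\]
where $\rho_s$ depends only on cells with $|x|\ge s$. By Lemma \ref{cov},
\[
|\cov(V,\nabla\Phi(T_r))|\le2\int_0^uq,\qquad|\cov(V,\rho_s)|\lesssim(s+1)^{2d-1}a_s .
\]
Together these terms are $\lesssim\psi(c)$. For $|y|=s<r$ and $H=H_{4s+1}$ we have the identity
\begin{align*}
&\cov(V,HV_y)-\langle\Cov(V,V_y),\E H_0\rangle\\
&\qquad=\cov(VV_y^\top,H)-\cov((\E V)V_y^\top,H)+\langle\Cov(V,V_y),\E(H-H_0)\rangle .
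\end{align*}
We sum each of the three terms over $|y|<r$.

For the first, write $H=H_{4r}+\sum_{t=4s+1}^{4r-1}(H_t-H_{t+1})$. The difference $H_t-H_{t+1}$ depends only on cells with $|x|\ge t$, and its entries are bounded by $\sum_{|x|=t}\bar N_x$. Since $|y|\le t/4$, Lemma \ref{cov} gives
\[
|\cov(VV_y^\top,H)|\lesssim r^{-d}\int_0^uq+\sum_{4s<t<4r}(t+1)^{d-1}a_t .
\]
A given $t$ occurs for at most $(t+1)^d$ sites $y$. So the sum over $y$ is $\lesssim\psi(c)$ by (\ref{third}).

The second term is at most $2r^{-d}\|\E V\|_1$ in modulus. Its sum is $\lesssim\|\E V\|_1$.

In the third term the entries of $\E(H-H_0)$ are bounded by $(8s+1)^d\int_0^1q$. Apply Lemma \ref{cov} to $V$ and $\E(H-H_0)\,V_y$. The term is then
\[
\lesssim(s+1)^d\int_0^1q\int_0^{\beta_s}q^2\le(s+1)^da_s ,
\]
by Chebyshev's inequality for the non-increasing functions $q$ and $q^2\one_{(0,\beta_s)}$. Again (\ref{third}) bounds the sum.
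\end{proof}

\noindent{\bf Step 4. Coupling of a sparse family of counts}

By dominated convergence,
\[
\chi_m:=\sum_{x\in\Z^d}\min\Bigl\{\kappa(x),\Bigl(\int_0^{u(2^{m/2}/m^2)}Q^2\Bigr)^{1/2}\Bigr\}\longrightarrow0 .
\]
In view of (\ref{omega}) and (\ref{psi}) we can choose positive integers $h_m\le m$, with $h_{m+1}-h_m\in\{0,1\}$, tending to infinity so slowly that
\begin{equation}\label{slow}
h_m^4(\omega_m+\chi_m)\to0,\qquad\sum_mh_m^6\,2^m\psi(2^{-m/2})<\infty .
\end{equation}
Put $w_m=h_m2^{-m/2}$, $c_m=h_mw_m$, $u_m=u(1/c_m)$ and $r_m=r(u_m)$. Then
\begin{equation}\label{sum}
\sum_m2^m\psi(c_m)<\infty .
\end{equation}
We consider $m\ge m_0$ with $m_0$ large. In that range $c_{m+1}\le\frac34c_m$, and hence $r_{m+1}\ge r_m$.

The classes
\[
\mathcal F_m^0=\bigl\{[A\setminus W^{(m-1)}]\times C:A\in\mathcal W^{(m)},\ C\in\mathcal C\bigr\}
\]
have bounded VC dimensions and live on sets of $\nu$-measure $\lesssim2^m$. Thus for some $\eta_m\to0$ there is an $\eta_m2^m$-net $F_{m,1},\dots,F_{m,h_m}$ of $\mathcal F_m^0$, with repetitions allowed. Write $F_{m,i}=[D_{m,i}]\times C_{m,i}$, where
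\[
D_{m,i}\subset\Lambda_m:=(W^{(m)}\setminus W^{(m-1)})\cap\Z^d .
\]
The sets $\Lambda_m$ are disjoint, and $\#\Lambda_m\lesssim2^m$.

\begin{Lemma}\label{couple}
On an extension of the probability space there are a version of $G$ and centred normal variables $\zeta_{m,i},\zeta'_{m,i}$ of variance at most $3$ such that almost surely
\[
e_m:=\max_{i\le h_m}\bigl|w_m\bigl(S(F_{m,i})-G(F_{m,i})\bigr)+\zeta_{m,i}-\zeta'_{m,i}\bigr|\longrightarrow0 .
\]
\end{Lemma}

\begin{proof}
Vectors and matrices are indexed by the pairs $(m,i)$. The coordinates with a given $m$ form \emph{generation} $m$. For $z\in\Lambda_m$ put $m(z)=m$. Let $U_z$ vanish outside generation $m$ and have there the coordinates
\[
w_m\,\one\{z\in D_{m,i}\}\,S(E_z\times C_{m,i})\,\one\{c_mN_z\le r_m^{-d}\}.
\]
By the monotonicity of $c_m$ and $r_m$,
\begin{equation}\label{dom}
\|U_y\|_1\le\min\{c_mN_y,r_m^{-d}\}\qquad\text{whenever }m(y)\ge m .
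\end{equation}
Put $\xi=\sum_zU_z$. Since $c_mR(u_m)\le1$, the truncation acts only if $N_z>Q(u_m)$. The part removed from $U_z$ thus has expected $\|\cdot\|_1$-norm at most $c_m\int_0^{u_m}Q\le\psi(c_m)$. Hence $\|\E U_z\|_1\le\psi(c_m)$, and (\ref{sum}) yields
\begin{equation}\label{trunc}
\max_i|w_mS(F_{m,i})-\xi_{m,i}|\to0\quad\text{a.s.}
\end{equation}

\emph{Comparison of covariances.} Let $\Gamma^0$ be the covariance matrix of $(w_mG(F_{m,i}))$. It is block diagonal with respect to generations. Define the symmetric matrix
\[
\Gamma=\sum_{z,y}\Cov(U_z,U_y)\,\one\{|y-z|<r_{\min\{m(z),m(y)\}}\},
\]
which need not be positive semidefinite. For $m\le m'$, each entry in the block $(m,m')$ of $\Gamma-\Gamma^0$ has modulus
\begin{equation}\label{entry}
\lesssim w_mw_{m'}2^m(\omega_m+\chi_m).
\end{equation}
If $m<m'$, only pairs with $z\in W^{(m)}$ and $y\notin W^{(m)}$ contribute, so (\ref{omega}) applies. Let $m=m'$. Undoing the truncation, or restoring a pair with $|y-z|\ge r_m$, changes an unscaled covariance by $\lesssim\min\{\kappa(y-z),(\int_0^{u_m}Q^2)^{1/2}\}$. These changes add up to $\lesssim2^m\chi_m$. Further, for $D=D_{m,i}$, $D'=D_{m,i'}$ and any $C,C'$,
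\begin{equation}\label{edge}
\begin{split}
&\Bigl|\sum_{z\in D,\,y\in D'}\Cov\bigl(S(E_z\times C),S(E_y\times C')\bigr)-\#(D\cap D')\,\sigma(C,C')\Bigr|\\
&\qquad\le\sum_{z,y}\kappa(y-z)\,|\one_{D'}(y)-\one_{D'}(z)|\le4\omega_m2^m,
\end{split}
\end{equation}
because $D'$ consists of the lattice points in a difference of two convex subsets of $W^{(m)}$. This proves (\ref{entry}).

Consequently the block $(m,m')$ has operator norm
\[
\lesssim c_mc_{m'}2^m(\omega_m+\chi_m)\le(3/4)^{m'-m}h_m^4(\omega_m+\chi_m).
\]
Sum over the block diagonals and use (\ref{slow}). For $m_0$ large, $\Gamma-\Gamma^0$ has operator norm at most $1$ on $\ell^2$. So $\Theta=\Gamma^0+2I-\Gamma$ satisfies $I\le\Theta\le3I$.

Let $\zeta$ be centred Gaussian with covariance $\Theta$, independent of $X_M$. Let $\zeta'$ be centred Gaussian with covariance $2I$, independent of $G$. Define
\[
Z_m=(\xi_{m,i}+\zeta_{m,i})_{i\le h_m},\qquad Z'_m=(w_mG(F_{m,i})+\zeta'_{m,i})_{i\le h_m}.
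\]
The vectors $Z'_m$ are independent.

\emph{Comparison in total variation.} We claim that, for $m_0\le m\le M$,
\begin{equation}\label{tv}
d_{TV}\bigl(\mathcal L(Z_m,\dots,Z_M),\ \mathcal L(Z_m')\otimes\mathcal L(Z_{m+1},\dots,Z_M)\bigr)\lesssim2^m\psi(c_m).
\end{equation}
Restrict all vectors and matrices to generations $m,\dots,M$. For $s\in[0,1]$ let the diagonal matrix $J_s$ multiply generation $m$ by $s$ and fix the others. Put
\[
\Theta_s=\Gamma^0+2I-J_s\Gamma J_s=(\Gamma^0-J_s\Gamma^0J_s)+2I-J_s(\Gamma-\Gamma^0)J_s .
\]
The first bracket is positive semidefinite because $\Gamma^0$ is block diagonal. Hence $\Theta_s\ge I$.

For measurable $f$ with values in $[0,1]$ let $\Phi_s(x)=\E f(x+\zeta_s)$, where $\zeta_s\sim\mathcal N(0,\Theta_s)$. The vector $\zeta_s$ has an independent standard normal summand. Differentiating its density shows that all partial derivatives of $\Phi_s$ of order at most three are bounded by $\sqrt{3!}$, in any dimension. Also $\partial_s\Phi_s=\frac12\langle\partial_s\Theta_s,\nabla^2\Phi_s\rangle$.

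The function $\varphi(s)=\E\Phi_s(J_s\xi)$ gives the integrals of $f$ under the two laws in (\ref{tv}) at $s=1$ and $s=0$. Its derivative is
\[
\varphi'(s)=\sum_{z\in\Lambda_m}\Bigl(\E\langle U_z,\nabla\Phi_s(J_s\xi)\rangle-\sum_{|y-z|<r_m}\bigl\langle\Cov(U_z,J_sU_y),\E\nabla^2\Phi_s(J_s\xi)\bigr\rangle\Bigr),
\]
where $U_y=0$ for $y\notin\Lambda_m\cup\dots\cup\Lambda_M$. By (\ref{dom}), Lemma \ref{stein} applies with $c=c_m$, $V=U_z$ and $V_y=J_sU_y$. It gives $|\varphi'(s)|\lesssim2^m\psi(c_m)$, which proves (\ref{tv}).

Iterate (\ref{tv}) and let $M\to\infty$. The laws of $(Z_j)_{j\ge m}$ and $(Z'_j)_{j\ge m}$ are then at total variation distance $\lesssim\sum_{j\ge m}2^j\psi(c_j)$, which tends to zero by (\ref{sum}). Goldstein's theorem and the transfer theorem provide a joint realization of $(X_M,\zeta)$ and $(G,\zeta')$ in which $Z_m=Z'_m$ eventually. Together with (\ref{trunc}) this proves the lemma.
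\end{proof}

\noindent{\bf Step 5. Passage to all windows and mark sets}

We use the coupling of Lemma \ref{couple}. Let $\mathcal F_m$ consist of $\mathcal F_m^0$ and all sets $A\times C$ and $[A]\times C$ with $A\in\mathcal W^{(m)}$ and $C\in\mathcal C$. These classes satisfy the assumptions of Lemma \ref{osc}. By (\ref{omega}) we may enlarge $\eta_m\to0$ so that $\nu((A\triangle[A])\times\M)\le\eta_m2^m$ for all $A\in\mathcal W^{(m)}$.

Let $2^{M-1}<|W_k|\le2^M$, $A\in\mathcal W_k$ and $C\in\mathcal C$. Then $[A]\times C$ is the disjoint union of $F^-=[A\cap W^{(m_0-1)}]\times C$ and the sets
\[
F^{(m)}=[(A\cap W^{(m)})\setminus W^{(m-1)}]\times C\in\mathcal F_m^0,\qquad m_0\le m\le M .
\]
Choose $i_m$ with $\nu(F^{(m)}\triangle F_{m,i_m})\le\eta_m2^m$. Writing $\Delta=S-G$, we obtain
\begin{align*}
\Delta(A\times C)={}&\Delta(F^-)+\bigl(\Delta(A\times C)-\Delta([A]\times C)\bigr)\\
&+\sum_{m=m_0}^M\bigl(\Delta(F^{(m)})-\Delta(F_{m,i_m})\bigr)+\sum_{m=m_0}^M\Delta(F_{m,i_m}).
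\end{align*}
The first term is bounded by one almost surely finite variable, uniformly in $k,A,C$; for $G$ this follows from Dudley's bound. By Lemma \ref{osc} and $\sum_{m\le M}x_m\lesssim x_M$, the second and third terms are almost surely $o(x_M)$, uniformly in $A$ and $C$. The last term is at most
\[
\sum_{m=m_0}^M\frac{2^{m/2}}{h_m}\bigl(e_m+|\zeta_{m,i_m}|+|\zeta'_{m,i_m}|\bigr)
\]
in modulus. Since $h_m\le m$, the Borel--Cantelli lemma gives $\max_i(|\zeta_{m,i}|+|\zeta'_{m,i}|)=O(\sqrt{\log m})$ almost surely. As $h_m\to\infty$, the last term is uniformly $o(x_M)$ as well. This proves (\ref{as}).

For fixed $A$ and $C$ the indices $i_m$ are deterministic. By (\ref{var2}), the second and third terms and the Gaussian part of the last bound have $L^2$-norm
\[
\lesssim\sum_{m\le M}2^{m/2}\bigl(\eta_m^{1/2}+h_m^{-1}\bigr)=o(2^{M/2}).
\]
The remaining parts are almost surely $o(2^{M/2})$, uniformly in $A$ and $C$. This proves (\ref{ip}). \qed

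\subsection{Proof of Corollary \ref{lil}}

Apply Theorem \ref{main} with $\mathcal K=\{\R^d\}$ and with $\M$ added to the class of mark sets. Put
\[
G_k(C)=G(W_k\times C)-\pom(C)\,G(W_k\times\M).
\]
This process has covariances $|W_k|\,\sigma(f_C,f_{C'})$ at time $k$ and independent symmetric increments in $k$. The convergence in (i) follows from (\ref{ip}). For the covariance limit, (\ref{var2}) and (\ref{omega}) allow us to replace $W_k$ by $[W_k]$. Then (\ref{edge}) applies with $D=D'=W_k\cap\Z^d$ and $2^{m-1}<|W_k|\le2^m$.

For (ii), Step 1 gives $\sigma_*<\infty$, and (\ref{as}) with $C=\M$ gives $X(W_k)/|W_k|\to\lambda$ almost surely. By (\ref{as}) it suffices to study
\[
L=\limsup_k\,(2|W_k|\log\log|W_k|)^{-1/2}\sup_{C\in\mathcal C}|G_k(C)| .
\]
Dudley's bound gives $\E\sup_C|G_k(C)|\lesssim|W_k|^{1/2}$. For $\theta>1$ and $\varepsilon>0$, the inequalities of L\'evy and Borell show that
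\[
\sum_i\Pp\Bigl(\max_{k:\,|W_k|\le\theta^i}\ \sup_C|G_k(C)|>(\sigma_*+\varepsilon)\sqrt{2\theta^i\log i}\Bigr)<\infty .
\]
Letting $\theta\downarrow1$ and $\varepsilon\downarrow0$ gives $L\le\sigma_*$.

If $|W_{k+1}|/|W_k|=O(1)$, there is a subsequence whose consecutive volume ratios are bounded and at least $\theta$. Fix $C$ and apply the second Borel--Cantelli lemma to the increments of $G_k(C)$ along it. Together with the upper bound this gives
\[
L\ge\bigl(\sigma(f_C,f_C)(1-1/\theta)\bigr)^{1/2}-\sigma_*\theta^{-1/2}.
\]
Let $\theta\to\infty$ and take the supremum over $C$. \qed

\subsection{Proof of Theorem \ref{sharp}}

For $v\in(0,1)$ put $s(v)=\sup\{r:a(r)>v\}\in[7,\infty)$ and $L(v)=\lfloor s(v)/2\rfloor$. By Fubini's theorem the hypothesis gives $\int_0^1L^dq^2=\infty$. Let $\theta=5^{-d}/3$. Take a Poisson process of pairs $(x_i,v_i)$ in $\R^d\times(0,1)$ with intensity $\theta L(v)^{-d}dx\,dv$, and attach independent fair signs $\epsilon_i$.

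The $i$th \emph{grain} is the cube $x_i+[0,L(v_i))^d$. Its \emph{candidates} are the points of $x_i+\bigl(\lfloor q(v_i)\rfloor^{-1}\Z\bigr)\times\Z^{d-1}$ that lie in it, each marked with $\epsilon_i$. Delete a candidate $x$ if $x+K_1$ meets a grain with a smaller parameter $v$. The survivors form a simple stationary MPP. The expected number of grains with parameter in a set $J$ that meet a fixed axis-parallel cube of side $t$ is
\begin{equation}\label{hit}
\theta\int_J\bigl(1+t/L(v)\bigr)^d\,dv .
\end{equation}

A cell contains survivors of at most one grain, and at most $q(v_i)$ of them. So $X(E_0)>q(v)$ requires a grain with parameter below $v$ to meet $E_0$. By (\ref{hit}) this has probability at most $2^d\theta v\le v$. Hence $Q\le q$ and $\lambda<\infty$. By (\ref{hit}) and Mecke's formula, each candidate survives with probability at least $1-3^d\theta\ge1/2$. In particular $\lambda>0$.

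Let $r>7$. The patterns in $K_r$ and in $K_{2r}^c$ are determined by the grains meeting $K_{r+1}$ and $K_{2r-1}^c$, respectively. A grain meeting both sets has $L(v)\ge r-2$. Then $s(v)>r$, so $v<a(r)$. By (\ref{hit}) with $t=2r+2$, such a grain exists with probability $p\le5^d\theta a(r)$. Removing these grains makes the two patterns independent. It changes their joint law and each marginal law by at most $p$ in total variation. Thus $\beta(\mathcal A(K_r),\mathcal A(K_{2r}^c))\le3p\le a(r)$.

By symmetry $\pom(\{1\})=1/2$. Let $T_{i,k}$ be the number of survivors of grain $i$ in $W_k$. These numbers are independent of the signs, and
\[
Y_k(\{1\})=\tfrac12|W_k|^{-1/2}\sum_i\epsilon_iT_{i,k}.
\]
The total number $T(v)$ of survivors of a typical grain with parameter $v$ has mean at least $L(v)^dq(v)/4$. Fix $v_0>0$. Keep only the grains with $v_i>v_0$ and $x_i$ in the eroded window $\{x:x+K_{L(v_0)}\subset W_k\}$. For large $k$ the eroded windows form a CAS with volumes asymptotic to $|W_k|$. The construction is a factor of a Poisson process, so the ergodic theorem for MPPs \cite[Section 12.2]{DV} applies. It bounds $|W_k|^{-1}\sum_iT_{i,k}^2$ from below by variables that converge in probability to
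\[
\theta\int_{v_0}^1L(v)^{-d}\,\E T(v)^2\,dv\ge\frac\theta{16}\int_{v_0}^1L^dq^2 .
\]
Since $v_0$ is arbitrary, $|W_k|^{-1}\sum_iT_{i,k}^2\to\infty$ in probability. Given the $T_{i,k}$, the Paley--Zygmund inequality shows that $(\sum_i\epsilon_iT_{i,k})^2\ge\frac12\sum_iT_{i,k}^2$ with probability at least $1/12$. Hence $\liminf_k\Pp(|Y_k(\{1\})|>t)\ge1/12$ for every $t$. \qed

\section{Examples}

\subsection{Moments and mixing rates}

Condition $\beta(Q)$ holds whenever Condition $\beta(\delta)$ does, so Theorem \ref{main} applies to the geostatistically marked processes and Cox processes covered by the CLT of \cite{HLS}. It also holds in each of the following cases:
\begin{itemize}
\item $X(E_0)$ is bounded and $\int^\infty r^{d-1}\beta(r)\,dr<\infty$;
\item $\E X(E_0)^p<\infty$ for some $p>2$ and $\int^\infty r^{dp/(p-2)-1}\beta(r)\,dr<\infty$;
\item the range of dependence is finite and $\E X(E_0)^2<\infty$.
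\end{itemize}
The second case follows from Fubini's theorem and H\"older's inequality. The first includes hard-core processes with $\beta(r)=O(r^{-d}(\log r)^{-1-\varepsilon})$ for some $\varepsilon>0$. Theorem \ref{sharp} with $q=1$ shows that, for bounded counts, $\varepsilon=0$ is not enough.

\subsection{Kolmogorov--Smirnov distances}

Orthants, balls and half-spaces with rational parameters form countable VC classes, as do the corresponding spherical caps for directional marks. For $\mathcal K$ one may take rational boxes, ellipsoids, or polytopes with a bounded number of facets. For independent real marks with a continuous distribution function and $\mathcal C=\{(-\infty,t]:t\in\mathbb Q\}$ we have $\sigma(f_C,f_C)=\lambda\pom(C)(1-\pom(C))$. The constant in Corollary \ref{lil}(ii) is then $1/(2\sqrt\lambda)$, in agreement with the classical law of Chung and Smirnov.

The corollary also yields a goodness-of-fit procedure that needs no covariance estimator. Given a hypothetical mark distribution $P_0$, reject at stage $k$ if $\sup_{C\in\mathcal C}|\widehat P_k(C)-P_0(C)|>t_k$, where
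\[
t_k\to0\qquad\text{and}\qquad t_k\bigl(|W_k|/\log\log|W_k|\bigr)^{1/2}\to\infty .
\]
Under Condition $\beta(Q)$ this rule almost surely makes only finitely many wrong decisions, both when $\pom=P_0$ and when $\pom$ differs from $P_0$ on $\mathcal C$.

\begin{thebibliography}{99}
\small
\bibitem{Ber} H.~Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}, Math. Centre Tracts 112, Amsterdam, 1979.
\bibitem{BM} I.~Berkes and G.~J.~Morrow, Strong invariance principles for mixing random fields, \emph{Z. Wahrsch. Verw. Gebiete} 57 (1981), 15--37.
\bibitem{BYY} B.~B{\l}aszczyszyn, D.~Yogeshwaran and J.~E.~Yukich, Limit theory for Lipschitz-localized statistics in random geometric models, arXiv:2605.28430.
\bibitem{Bol} E.~Bolthausen, On the central limit theorem for stationary mixing random fields, \emph{Ann. Probab.} 10 (1982), 1047--1050.
\bibitem{BK} S.~Bonnerjee and S.~Karmakar, Strong approximations for dependent random fields, arXiv:2610.38202.
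\bibitem{BS} A.~Bulinski and A.~Shashkin, Strong invariance principle for dependent random fields, in \emph{Dynamics \& Stochastics}, IMS, 2006, 128--143.
\bibitem{CXY} T.~Cong, A.~Xia and J.~E.~Yukich, Quantitative CLTs for geometric statistics of dependent marked point processes, arXiv:2606.27898.
\bibitem{DV} D.~J.~Daley and D.~Vere-Jones, \emph{An Introduction to the Theory of Point Processes}, Vol.~II, 2nd ed., Springer, 2008.
\bibitem{Ded} J.~Dedecker, A central limit theorem for stationary random fields, \emph{Probab. Theory Related Fields} 110 (1998), 397--426.
\bibitem{DMR} P.~Doukhan, P.~Massart and E.~Rio, The functional central limit theorem for strongly mixing processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 63--82.
\bibitem{Dud} R.~M.~Dudley, \emph{Uniform Central Limit Theorems}, Cambridge University Press, 1999.
\bibitem{DP} R.~M.~Dudley and W.~Philipp, Invariance principles for sums of Banach space valued random elements and empirical processes, \emph{Z. Wahrsch. Verw. Gebiete} 62 (1983), 509--552.
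\bibitem{Gol} S.~Goldstein, Maximal coupling, \emph{Z. Wahrsch. Verw. Gebiete} 46 (1979), 193--204.
\bibitem{HLS} L.~Heinrich, S.~L\"uck and V.~Schmidt, Non-parametric asymptotic statistics for the Palm mark distribution of $\beta$-mixing marked point processes, arXiv:1205.5044. See also \emph{Bernoulli} 20 (2014), 1673--1697.
\bibitem{Hey} C.~C.~Heyde, Some properties of metrics in a study on convergence to normality, \emph{Z. Wahrsch. Verw. Gebiete} 11 (1969), 181--192.
\bibitem{Kal} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.
\bibitem{Kre} J.~Krebs, On the law of the iterated logarithm and strong invariance principles in stochastic geometry, arXiv:2002.09764.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Maj} P.~Major, Approximation of partial sums of i.i.d.r.v.s when the summands have only two moments, \emph{Z. Wahrsch. Verw. Gebiete} 35 (1976), 221--229.
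\bibitem{Paw} Z.~Pawlas, Empirical distributions in marked point processes, \emph{Stochastic Process. Appl.} 119 (2009), 4194--4209.
\bibitem{Rio} E.~Rio, The functional law of the iterated logarithm for stationary strongly mixing sequences, \emph{Ann. Probab.} 23 (1995), 1188--1203.
\bibitem{Vie} G.~Viennet, Inequalities for absolutely regular sequences: application to density estimation, \emph{Probab. Theory Related Fields} 107 (1997), 467--492.
\end{thebibliography}

\end{document}
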